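# The d-Level Nested Logit Model: Tight Algebraic Complexity and Depth-Free Approximation for Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained assortment optimization under the $d$-level nested logit model with $n$ products and dissimilarity parameters in $(0,1]$. Li, Rusmevichientong and Topaloglu (2015) solve this problem in $O(dn\log n)$ operations. We solve it in $O(n(d+\log n))$ operations, with a finer bound for each tree. We prove that the finer bound is optimal up to a constant factor on every tree without single-child nests. The lower bound applies to deterministic algorithms that use arithmetic, comparisons and square roots, and it holds when all dissimilarity parameters equal $1/2$. We then show that the dependence on depth disappears once a small error is allowed. If all attractiveness parameters lie in $[1/U,U]$, an assortment earning a $1-\epsilon$ fraction of the optimal revenue can be found deterministically in $O(n\log^6 n\,\log^3(nU/\epsilon))$ operations, on every such tree. On the deepest trees, exact optimization therefore takes $\Theta(n^2)$ operations in this model, while polynomially small error takes nearly linear time for polynomially bounded $U$.

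## 1. Introduction

Choice models have been a standard part of revenue management since Talluri and van Ryzin (2004). The $d$-level nested logit model places the products at the leaves of a tree, and a customer reaches a product by descending through successively narrower groups. Li et al. (2015) showed that a revenue-maximizing assortment can be found in $O(dn\log n)$ operations. Their algorithm builds a list of candidate assortments at each node, so every level may require a pass over all products. We ask whether this repeated work is necessary. The answer depends on whether the assortment must be exactly optimal, and we give it in three parts.

First, we give a faster exact algorithm. Let $n_j$ be the number of products below node $j$, and let $J$ be the set of first-level nodes other than the no-purchase option. The algorithm uses $O(\Lambda)$ operations, where

$$\Lambda=\sum_{\ell=1}^n \mathsf{depth}(\ell)+\sum_{j\in J}n_j\log_2 n_j\ \le\ n(d+\log_2 n). \tag{1}$$

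Second, we show that $\Omega(\Lambda)$ operations are necessary on every tree without single-child nests. This holds for deterministic algebraic computation trees with square roots, even if the algorithm is designed for the given tree, all dissimilarity parameters are $1/2$, and all product weights lie in $[1,2]$. In this model, the worst-case complexity is thus $\Theta(n(d+\log n))$ for $2\le d\le n$. To our knowledge, no superlinear lower bound was known for this problem.

Third, we give a $(1-\epsilon)$-approximation algorithm whose running time does not involve $d$. It is nearly linear in $n$ and polylogarithmic in $1/\epsilon$ and in the range $U$ of the weights. The algorithm stores the candidate lists implicitly and examines a candidate only when it may be about to become redundant.

## 2. Literature Review

We restrict this review to running times and to the techniques that we borrow. For two levels, Davis et al. (2014) give a linear program and Li and Rusmevichientong (2014) give a greedy algorithm. Gallego and Topaloglu (2014) add constraints within nests. Xie (2016) treats cardinality constraints combinatorially, by scanning upper envelopes and merging their breakpoints.

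For general $d$, the starting point is Theorem 5.2 of Li et al. (2015). We use their bottom-up approach and their observation that the candidates are nested (their Lemma D.2). Our Lemma 4.1(a) is a variational form of the inequality behind their Lemma A.1.

The closest later result is due to Wang and Shen (2021). For a variant with cardinality limits on the bottom nests, they report a running time of $O(n\max\{d,k\})$, where $k$ is the size of the largest bottom nest. This bound has no logarithm, but it is quadratic when the tree is deep or a bottom nest is large. When $\max\{d,k\}=o(\log n)$, it falls below our lower bound on some trees, so in our cost model the work of ordering candidates has to be added to it.

Our exact algorithm combines standard tools, including linear-time selection (Blum et al. 1973) and prune-and-search (Megiddo 1983). The main new arguments are in the other two results. The lower bound uses the model of Ben-Or (1983) and is in the spirit of the degree bound of Strassen (1973). Grigoriev et al. (1997) bound the cost of testing membership in a polyhedron through its number of faces. We use both the number of vertices and their algebraic degree, through a version of the critical point method (Basu et al. 2006). The approximation algorithm uses heavy paths (Sleator and Tarjan 1983), dyadic decomposition of updates (Bentley and Saxe 1980), expiring certificates as in kinetic data structures (Basch et al. 1999), and Chebyshev interpolation (Trefethen 2013).

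Section 3 states the problem, and Section 4 develops the properties of candidate lists. Section 5 gives the exact algorithm, Section 6 the lower bound, and Section 7 the approximation algorithm. Section 8 concludes. Four technical lemmas are proved in the appendices.

## 3. Assortment Optimization Problem

The products $1,\dots,n$, with $n\ge2$, are the leaves of a rooted tree of depth $d$. Product $\ell$ has attractiveness, or weight, $v_\ell>0$ and revenue $r_\ell\ge0$. The no-purchase option is attached to the root and has weight $v_0>0$. A *nest* is a non-leaf node other than the root, and nest $j$ has dissimilarity parameter $\eta_j\in(0,1]$. Let $N_j$ be the set of products below node $j$, so that $n_j=|N_j|$.

We assume that every nest has at least two children. A nest with one child can be removed by multiplying two exponents, or by raising a product weight to its exponent. Section 5 does not use this assumption.

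For an assortment $S$, each non-root node has a preference weight $V_j(S)$ and an expected revenue $R_j(S)$, both depending only on $S\cap N_j$. We work with the *point* $(V_j,W_j)$, where $W_j=V_jR_j$. The point of leaf $\ell$ is $(v_\ell,v_\ell r_\ell)$ if $\ell\in S$ and $(0,0)$ otherwise. The point of nest $j$ is the image of the sum of its children's points under $\Phi_{\eta_j}$, where

$$\Phi_\eta(X,W)=(X^\eta,\;X^{\eta-1}W),\qquad \Phi_\eta(0,0)=(0,0).$$

The map $\Phi_\eta$ preserves the ratio $W/X$, and $V_j$ increases strictly when a product of $N_j$ is added. The problem is

$$Z^*=\max_{S\subseteq\{1,\dots,n\}}\ \frac{\sum_{j\in J}W_j(S)}{v_0+\sum_{j\in J}V_j(S)}. \tag{2}$$

Let $F_j(u)=\max_{S\subseteq N_j}\{W_j(S)-uV_j(S)\}$. An assortment earns at least $u$ exactly when $\sum_{j\in J}(W_j-uV_j)\ge v_0u$. Hence $Z^*$ is the unique solution of

$$\sum_{j\in J}F_j(u)=v_0u, \tag{3}$$

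and $S$ is optimal exactly when it attains $F_j(Z^*)$ for every $j\in J$.

An *operation* is an arithmetic operation, a comparison, a square root, an evaluation of $x^{\eta_j}$, or an elementary step on indices and pointers.

## 4. Properties of Chains of Assortments

We evaluate a node in *stages*, adding the points of its children in groups and then, at a nest, applying $\Phi_{\eta_j}$. At each stage, every subset of the products involved has a point $(X,W)$. Let $F(u)$ be the maximum of $W-uX$ over these subsets.

A *chain* $\mathcal A$ is a sequence $\varnothing=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_m$ with points $P_k=(X_k,W_k)$. Put $F_{\mathcal A}(u)=\max_k(W_k-uX_k)$. The chain has *loss at most* $\Delta$ if

$$F_{\mathcal A}(u)\ge F(u+\Delta)\qquad\text{for all }u\ge0.$$

Its $k$th *segment* $P_k-P_{k-1}$ has width $a_k=X_k-X_{k-1}>0$ and slope $u_k=(W_k-W_{k-1})/a_k$. The segment carries a linked list of the products in $S_k\setminus S_{k-1}$. The chain is *concave* if $u_1\ge\dots\ge u_m\ge0$, in which case

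$$F_{\mathcal A}(u)=\sum_k a_k(u_k-u)^+. \tag{4}$$

For $1\le k<m$, let $\ell_k$ be the line through $P_{k-1}$ and $P_{k+1}$. Let $\ell_m$ be the horizontal line through $P_{m-1}$. The *slack* of $P_k$ is $s_k=(W_k-\ell_k(X_k))/X_k$. Direct calculation gives

$$s_kX_k=(u_k-u_{k+1})\frac{a_ka_{k+1}}{a_k+a_{k+1}}\quad(k<m),\qquad s_mX_m=u_ma_m. \tag{5}$$

Thus a chain with positive slacks is concave. Both of our algorithms are built from the following three operations.

**Lemma 4.1 (Operations on Chains).**

*(a) Applying $\Phi_\eta$ does not increase the loss of a chain.*

*(b) Consider two concave chains with loss at most $\Delta$, on disjoint groups of children of a node. Give each segment a key within $\delta\ge0$ of its slope, with keys non-increasing along each chain. Merging the segments by non-increasing key gives a chain for the combined group with loss at most $\Delta+2\delta$. It is concave if $\delta=0$.*

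*(c) If $s_k\le\sigma$ and $\sigma\ge0$, deleting $P_k$ increases the loss by at most $\sigma$.*

*Proof:* (a) Assume $\eta<1$. The weighted inequality of arithmetic and geometric means gives

$$X^\eta(R-u)^+=\sup_{t>u}\left(\frac{X(R-t)^+}{\eta}\right)^{\eta}\left(\frac{t-u}{1-\eta}\right)^{1-\eta},$$

with the supremum attained at $t=\eta u+(1-\eta)R$ when $R>u$. Maximizing over points, we see that $\Phi_\eta$ transforms each $G\in\{F,F_{\mathcal A}\}$ into

$$u\mapsto\sup_{t>u}\,(G(t)/\eta)^\eta\,((t-u)/(1-\eta))^{1-\eta}.$$

This transformation is monotone in $G$, commutes with shifts of the argument, and uses only arguments larger than $u$. The claim follows.

(b) The segments with key above $u+\delta$ form a prefix of the merged chain. All of them have slope above $u$, and they include every segment with slope above $u+2\delta$. By (4), the value $W-uX$ of this prefix is at least the sum of the values of the two chains at $u+2\delta$. The function $F$ of the combined group is the sum of the two original functions, which gives the bound.

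(c) For $u\ge0$, we have $W_k-(u+\sigma)X_k\le\ell_k(X_k)-uX_k$. The right side is at most the value of $W-uX$ at one of the neighbors of $P_k$. □

## 5. An Exact Algorithm for Assortment Optimization

We construct a concave chain with zero loss at each non-root node. The first step is to merge short lists before long ones.

**Lemma 5.1 (Synthesis of a Chain).** *Given concave chains with zero loss at the children of nest $j$, we can construct such a chain at $j$ in*

$$O\Big(\sum_{k\in\mathsf{Children}(j)}n_k\big(1+\log(n_j/n_k)\big)\Big)$$

*operations.*

*Proof:* The chain of child $k$ has at most $n_k$ segments. Put it in class $i_k=\lceil\log_2n_k\rceil$. For $i=0,1,\dots$, merge the chains of class $i$ in pairs by slope, and move the results and any unpaired chain to class $i+1$. By induction, class $i$ holds $\lceil\sum_{k:i_k\le i}2^{i_k-i}\rceil$ chains. Since $\sum_k2^{i_k}<2n_j$, a single chain remains once $2^i\ge2n_j$. Each segment of child $k$ therefore takes part in at most $2+\log_2(n_j/n_k)$ merges.

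Next, apply $\Phi_{\eta_j}$ and delete points with non-positive slack until none remain. A deletion changes only the slacks of the neighboring points, so this takes $O(n_j)$ operations. The result is concave by (5) and has zero loss by Lemma 4.1. □

**Theorem 5.2 (Exact Algorithm).** *An optimal solution to (2) can be computed in $O(\Lambda)$ operations, and hence in $O(n(d+\log n))$ operations.*

*Proof:* Start with the chain $\varnothing\subsetneq\{\ell\}$ at each leaf and apply Lemma 5.1 upward. Along the path from a product to its first-level ancestor $j$, the logarithms telescope to $\log n_j$. The total cost is $O(\Lambda)$.

At the root, pool the at most $n$ segments without sorting them. By (3) and (4), the segments with slope above $Z^*$ form an optimal assortment. To identify them, find the median slope $\mu$ of the undecided segments and evaluate (3) at $\mu$. If the left side is smaller, accept all undecided segments with slope at least $\mu$. Otherwise, reject all those with slope at most $\mu$. We keep the vector sum of the accepted segments, so a round takes time linear in the number of undecided segments. This number is at least halved in each round, for a total of $O(n)$. □

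## 6. A Matching Lower Bound

Fix the tree, and set $v_0=|J|$ and $\eta_j=1/2$ for all nests. A deterministic algorithm for these instances unrolls into an *algebraic computation tree*. Each step either computes a number from inputs, real constants and earlier numbers by one of $+,-,\times,/,\sqrt{\ }$, or branches on the sign of a number. Each terminal node outputs an assortment. All other bookkeeping is free.

We construct a polyhedron of revenue vectors with many vertices of large algebraic degree. We then show that a short computation cannot be correct at and near all of these vertices.

### 6.1 Revenue Vectors with Many Ties

Write $r_\ell=1+x_\ell$ and $E_j(S)=W_j(S)-V_j(S)$. Then $E_\ell=v_\ell x_\ell$ at an offered leaf, and every nest satisfies

$$V_j^2=\sum_{k\in\mathsf{Children}(j)}V_k,\qquad V_jE_j=\sum_{k\in\mathsf{Children}(j)}E_k. \tag{6}$$

For $j\in J$ and $S\subseteq N_j$, it follows that $E_j(S)=\sum_{\ell\in S}\gamma_\ell(S)x_\ell$. Here $\gamma_\ell(S)=v_\ell/\prod_iV_i(S)$, with the product over the nests above $\ell$. Define

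$$Q=\{x\in\mathbb R^n:\ E_j(S)\le1\ \text{ for all }j\in J,\ S\subseteq N_j\}.$$

The next lemma, proved in Appendix A, restricts which constraints can be tight together.

**Lemma 6.1 (Ties Are Nested).** *Let $j$ be a nest, $N'\subseteq N_j$ and $u\in\mathbb R$. If the maximum of $W_j(S)-uV_j(S)$ over $S\subseteq N'$ is positive, then the maximizers are totally ordered by inclusion.*

Let $\pi$ specify an ordering of $N_j$ for each $j\in J$. We construct a vertex for $\pi$ greedily, as Edmonds (1970) does for polymatroids.

**Proposition 6.2 (Vertices).** *For each $\pi$, the polyhedron $Q$ has a vertex $x^\pi>0$ whose tight constraints are exactly those of the non-empty prefixes of the orderings. Suppose that $v_1,\dots,v_n$ are algebraically independent over a field $K_0\subset\mathbb R$, and let $K=K_0(v_1,\dots,v_n)$. Then $x^\pi$ is algebraic over $K$, and*

$$[K(x^\pi):K]\ \ge\ 2^{\sum_\ell(\mathsf{depth}(\ell)-1)}.$$

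*Proof:* Fix $j\in J$. If $j$ is a product, set $x_j=1/v_j$. Otherwise, number the products of $N_j$ in the given order. Having chosen $x_1,\dots,x_{k-1}>0$, let $x_k$ be the largest value for which $E_j(S)\le1$ holds for all $S\subseteq\{1,\dots,k\}$. Adding product $k$ strictly decreases every other $\gamma_\ell(S)$, so $x_k>0$.

Each of the products $1,\dots,k$ belongs to a tight subset of $\{1,\dots,k\}$. By Lemma 6.1 with $u=1$, these tight subsets are nested, so $\{1,\dots,k\}$ is itself tight. No set other than a prefix can be tight, since it would be comparable with every prefix. The tight constraints form a nonsingular triangular system. Thus $x^\pi$ is a vertex, and each coordinate is algebraic over the weights of its product and the earlier ones.

For the degree, number all $n$ products consistently with $\pi$. Fix a product $k$ with $h=\mathsf{depth}(k)-1\ge1$. Let $K'$ be the field of real numbers algebraic over $K_0(v_i:i\ne k)$. Then $v_k$ is transcendental over $K'$, and $K(x_1,\dots,x_{k-1})\subseteq K'(v_k)$.

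**Claim:** The degree of $x_k$ over $K'(v_k)$ is $2^h$.

Let $k=j_0,j_1,\dots,j_h\in J$ be the path above $k$, and let $S$ be the prefix that ends with $k$. Put $y_i=V_{j_i}(S)$ and $e_i=E_{j_i}(S)$. The other children of $j_i$ involve only earlier products. Hence (6) gives

$$y_{i-1}=y_i^2-b_i,\qquad e_{i-1}=y_ie_i-c_i,\qquad b_i,c_i\in K'.$$

Tightness gives $e_h=1$. As polynomials in $y=y_h$ over $K'$, the quantities $y_0=v_k$ and $e_0=v_kx_k$ therefore have degrees $2^h$ and $2^h-1$. Since $v_k$ is transcendental over $K'$, so is $y$. Consequently,

$$[K'(y):K'(y_0)]=2^h,\qquad [K'(y):K'(e_0)]=2^h-1.$$

These degrees are coprime, so $K'(v_k,x_k)=K'(y_0,e_0)=K'(y)$. This proves the claim.

The degree of $x_k$ over the subfield $K(x_1,\dots,x_{k-1})$ is at least as large. Multiplying over $k$ completes the proof. □

### 6.2 From Vertices to Operations

The following lemma bounds the algebraic degree of a support function. Its proof is in Appendix A.

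**Lemma 6.3 (Support Functions).** *Let $K\subseteq\mathbb R$ be a field. Let $C\subseteq\mathbb R^n$ be the projection of the non-empty real solution set of finitely many equations of degree at most two, in $\nu$ variables and with coefficients in $K$. There is a nonzero polynomial $p\in K[c_1,\dots,c_n,z]$, of degree at most $5^\nu$ in $z$, such that $p(c,\sup_{x\in C}c\cdot x)=0$ whenever the supremum is finite.*

**Theorem 6.4 (Lower Bound for Every Tree).** *Fix a tree in which every nest has at least two children, with $\eta_j=1/2$ for all nests and $v_0=|J|$. Every algebraic computation tree that solves (2) for all $v\in[1,2]^n$ and $r\ge0$ has depth $\Omega(\Lambda)$, with an absolute implied constant.*

*Proof:* Let the depth be $\tau$. When all revenues equal one, the full assortment is the unique optimum. It is no longer optimal if one revenue is changed to zero, because removing that product raises all other purchase probabilities. The computation must therefore use every revenue, and $\tau\ge n/2$.

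Let $K_0$ be the field generated by the finitely many constants of the algorithm. Fix weights in $[1,2]$ that are algebraically independent over $K_0$, and let $K=K_0(v_1,\dots,v_n)$. For a terminal node with output $S$, define its *cell* as the set of $x>0$ that reach this node and satisfy $E_j(S)=1$ for all $j\in J$.

Every cell lies in $Q$. Indeed, at a point of the cell, $S$ is optimal and earns exactly one. Thus $Z^*=1$ and $F_j(1)=E_j(S)=1$ for all $j\in J$. Conversely, at $x^\pi$ we have $F_j(1)=1$ for all $j\in J$. Then $Z^*=1$ by (3), and every optimal $S$ has $E_j(S)=1$. So each $x^\pi$ lies in a cell.

Each non-empty cell has the form required by Lemma 6.3 with $\nu=O(\tau+n)=O(\tau)$. To see this, introduce a variable for each computed number, and for each $V_i(S)$ and $E_i(S)$ with $S\cap N_i\ne\varnothing$. The computation steps and (6) are quadratic equations with sign conditions. A condition $y\ge0$ becomes $y=w^2$, and $y>0$ also requires $ww'=1$. The product tree has $O(n)$ nodes, which gives the count.

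Let $p$ be the product of the resulting polynomials over the at most $3^\tau$ cells. It is nonzero, and its degree in $z$ is $2^{O(\tau)}$. For all $c$ in an open set, the vertex $x^\pi$ maximizes $c\cdot x$ over $Q$, and hence over its own cell. Thus $p(c,c\cdot x^\pi)$ vanishes identically in $c$. Since $p$ has coefficients in $K$, the same holds for the image of $x^\pi$ under each $K$-embedding of $K(x^\pi)$ into $\mathbb C$.

Distinct vectors give distinct roots of $p$ in the field $\mathbb C(c)$. By Proposition 6.2,

$$2^{O(\tau)}\ \ge\ \max\Big\{\prod_{j\in J}n_j!\,,\ \ 2^{\sum_\ell\mathsf{depth}(\ell)-n}\Big\}.$$

Taking logarithms and using $n\le2\tau$ yields $\tau=\Omega(\Lambda)$. □

For $2\le d\le n$, consider a path of $d-1$ nests below the root. Attach one product to each of the first $d-2$ nests and all remaining products to the last. This tree has $\Lambda\ge nd/2+n\log_2n$. Hence the bound $O(n(d+\log n))$ is tight in this model for all such $n$ and $d$.

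## 7. An Approximation Algorithm for Trees of Any Depth

Assume that $v_0,\dots,v_n\in[1/U,U]$, and scale the revenues so that the largest is one. (The case of all-zero revenues is trivial.) For $\epsilon\in(0,1)$, put

$$M=nU/\epsilon,\qquad L=\log_2M,\qquad \delta=\epsilon/(16nU^2).$$

By induction, the point of a non-empty set at any stage satisfies $1/U\le X\le nU$ and $0\le W\le X$.

At each non-leaf node, call one child with the most products *heavy* and the others *light*. We keep one chain for each heavy path and carry it upward. At a node, we merge in the chains of the light children one at a time and then, except at the root, apply $\Phi_{\eta_j}$. Each merge or power is an *update*, and there are fewer than $2n$ updates. A product has at most $\log_2n$ light nodes on its path to the root, so the light chains contain at most $n\log_2n$ segments in total.

An update may move every point of the heavy chain. We need to find the points that must be deleted without looking at the others.

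### 7.1 Evolution of the Slacks

Between updates, we maintain the invariant

$$s_k\ge\delta/4\qquad\text{for all }k\ge1. \tag{7}$$

Under (7), the chain is concave with slopes in $(0,1]$. By (5), consecutive slopes differ by at least $\delta/4$, and $a_k\ge\delta X_k/4$. For $2\le k<m$, define

$$H_k=\ell_k(0),\qquad g_k=\frac{H_k}{X_k},\qquad \omega_k=\Big(1-\frac{X_{k-1}}{X_k}\Big)\Big(1-\frac{X_k}{X_{k+1}}\Big).$$

Let $I_k$ be the intercept of the line containing segment $k$. Then $I_1=0$, $I_{k+1}-I_k=X_k(u_k-u_{k+1})$ and $I_k\le H_k\le I_{k+1}$. So $H_k$ is non-decreasing in $k$ and lies in $[\delta/(4U),nU]$.

We call a point together with its neighbors a *triple*. The next lemma is proved in Appendix B.

**Lemma 7.1 (Change in Slack).** *Suppose that (7) holds and $2\le k<m$.*

*(a) Translating the triple by $(a,b)$ with $a\ge0$ multiplies $s_k$ by $X_k/(X_k+a)$, and multiplies $\omega_k$ by at most this factor.*

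*(b) Applying $\Phi_\eta$ does not increase $\omega_k$, and decreases $s_k$ by at least $\frac12(1-\eta)g_k\omega_k$. If $X_k\le3X_{k-1}$, the decrease is at most $3(1-\eta)g_k\omega_k$.*

*Neither operation increases $X_k/X_{k-1}$.*

Up to a constant, the decrease in part (b) is the product of a local factor $\omega_k$, which never grows, and a factor that is nearly constant on long stretches of the chain. Indeed, $X_k$ and $H_k$ are monotone and range over ratios $M^{O(1)}$. The indices $2,\dots,m-1$ therefore split into $O(L)$ intervals, called *blocks*, on which each of them varies by a factor of at most two.

We do not store coordinates explicitly. We obtain them from the following lemma, also proved in Appendix B.

**Lemma 7.2 (Implicit Evaluation).** *Fix a constant $c$, and suppose that every light chain is concave when it is merged. With a total overhead of $O(nL^3\log^6n)$ operations, we can answer each query for a point of a current chain with absolute error at most $M^{-c}$, in $O(L\log^3n)$ operations.*

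### 7.2 An Algorithm with Few Inspections

Each point other than the origin has two counters, $A_k$ and $B_k$. We store the points in a balanced search tree. Insertion, deletion, access by rank, addition of a constant to the counters in an interval, and finding a smallest counter each take $O(\log n)$ operations. A heavy path starts with the chain of its leaf, whose single nonzero point is marked and processed by Step 3. Each update is then performed as follows.

`Step 1.` Find the blocks of the heavy chain.

`Step 2.` Perform the appropriate case below. Then mark every point that has a non-positive counter.

- *Merge.* Locate all light segments in the heavy chain by binary search, using computed slopes as keys. If a heavy point $P_k$ in a block is translated by $(a,b)$, subtract from $A_k$ a number between $a/X_k$ and $8a/X_k$. Insert the light segments and mark their endpoints other than the origin.
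- *Power with $\eta\ge\delta/M$.* For each point in a block, subtract from $B_k$ a number between $(1-\eta)g_k$ and $8(1-\eta)g_k$. Apply $\Phi_\eta$.
- *Power with $\eta<\delta/M$.* Apply $\Phi_\eta$, delete all points after $P_1$, and mark $P_1$ if it exists.

`Step 3.` While a marked point exists, unmark and *inspect* it as follows.

- If its computed slack is at most $3\delta/2$, delete it and mark its neighbors other than the origin.
- Otherwise, if $k\in\{1,m\}$ or the computed ratio $X_k/X_{k-1}$ exceeds $5/2$, call it *irregular* and set $A_k=B_k=0$.
- Otherwise, call it *regular*, set $A_k=1/2$, and choose $B_k\in[s_k/(12\omega_k),\,s_k/(6\omega_k)]$.

We first check that approximate coordinates suffice. If (7) holds before an update, all widths are at least $\delta/(4U)$. A merge preserves widths, and a deletion cannot reduce them. After a power with $\eta\ge\delta/M$, each width is at least

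$$X_k^\eta\big(1-(1-\delta/4)^\eta\big)\ge\frac{\eta\delta}{4U}=M^{-O(1)}.$$

So, for a sufficiently large $c$ in Lemma 7.2, slopes and slacks are known within $\delta/100$, and the positive quantities used above are known within one percent. In particular, the keys decrease along each chain. A point deleted in Step 3 has slack at most $2\delta$, and a point that passes inspection has slack at least $\delta$. A regular point has $X_k/X_{k-1}\le3$. An irregular point with $1<k<m$ has $X_k/X_{k-1}\ge2$.

To find a block boundary, use binary search to find adjacent indices whose computed values lie on opposite sides of $3/2$ times the value at the start of the block. Do this separately for $X_k$ and $H_k$, and combine the boundaries. Step 1 then takes $O(L\log n)$ queries.

In Step 2, one amount can be subtracted from all points of a block in a power. In a merge, one amount serves all points of a block that receive the same translation. A power thus needs $O(L)$ interval additions, and a merge of $m'$ light segments needs $O(m'+L)$.

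**Lemma 7.3 (Validity and Number of Inspections).** *Invariant (7) holds after every update, and the total number of inspections is $O(nL\log n)$.*

*Proof:* We prove (7) by induction over the updates. A point is marked whenever it acquires a new neighbor or becomes the last point. So a surviving point that was inspected in the current update has slack at least $\delta$.

Any other point is regular and has positive counters. Since its last inspection, its triple has undergone only common translations and powers. Let $s^\circ$ and $\omega^\circ$ be the values at that inspection, and let $\rho$ be the product of the factors $X_k/(X_k+a)$ since then.

Since $A_k>0$, we have $\sum a/X_k<1/2$, so $\rho>e^{-1/2}>1/2$. By Lemma 7.1, $\omega_k\le\rho\,\omega^\circ$ at all times. The ratio $s_k/\rho$ is unchanged by merges, and a power decreases it by at most $3(1-\eta)g_k\omega^\circ$. Since $B_k>0$, these decreases sum to at most $s^\circ/2$. Hence $s_k\ge\rho s^\circ/2\ge\delta/4$.

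**Claim:** While a triple persists, its middle point has a counter expire after a regular inspection at most $O(L)$ times.

Both $s_k$ and $\omega_k$ are non-increasing while the triple persists. If $A_k$ expires, then $\sum a/X_k\ge1/16$, so $\omega_k\le\frac{16}{17}\omega^\circ$. If $B_k$ expires, then $\sum(1-\eta)g_k\ge s^\circ/(96\omega^\circ)$. In this case, either $\omega_k\le\omega^\circ/2$, or Lemma 7.1(b) gives $s_k\le(1-\frac1{384})s^\circ$. Each expiry therefore reduces $s_k\omega_k$ by a constant factor. At a regular inspection, this product lies in $[M^{-O(1)},1]$, which proves the claim.

Each inserted segment and each deletion creates at most two triples. There are at most $n$ deletions, because a deletion reduces the total number of segments in all chains and a merge preserves it. So there are $O(n\log n)$ triples, and they account for $O(nL\log n)$ inspections.

It remains to count the repeated inspections of irregular points. At the end of an update, every irregular point has just been inspected. All but two of them satisfy $X_k\ge2X_{k-1}$, so there are $O(L)$ of them. They add $O(nL)$ inspections. □

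**Theorem 7.4 (Running Time Independent of Depth).** *Suppose that every nest has at least two children, $\eta_j\in(0,1]$ for all nests, and $v_0,\dots,v_n\in[1/U,U]$. For every $\epsilon\in(0,1)$, we can deterministically compute an assortment with expected revenue at least $(1-\epsilon)Z^*$ in*

$$O\big(n\log^6n\,\log^3(nU/\epsilon)\big)$$

*operations.*

*Proof:* Run the algorithm, query every point of the final chain, and return the set with the largest computed value of $W/(v_0+X)$. By Lemma 7.3 and the discussion before it, there are $O(nL\log n)$ queries and search tree operations. Lemma 7.2 gives the running time.

By Lemma 4.1, each merge and each deletion in Step 3 adds at most $2\delta$ to the loss. Now consider a power with $\eta<\delta/M$, and write $R_k=W_k/X_k$. Concavity gives $R_k\le R_1\le1$. Moreover,

$$(X_1/X_k)^\eta\ge1-\eta\ln(nU^2)\ge1-\delta.$$

Hence $X_k^\eta(R_k-u-\delta)\le X_1^\eta(R_1-u)^+$ for all $u\ge0$. Deleting the points after $P_1$ thus adds at most $\delta$ to the loss.

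There are fewer than $n$ merges and at most $n$ deletions, so the final chain $\mathcal A$ has loss at most $\Delta=4n\delta$. Offering only a product with revenue one shows that $Z^*\ge1/(2U^2)$, so $\Delta\le\epsilon Z^*/2$. For $u=Z^*-\Delta$, equation (3) gives

$$F_{\mathcal A}(u)\ge F(Z^*)=v_0Z^*\ge v_0u.$$

Some set in the chain therefore earns at least $(1-\epsilon/2)Z^*$. For large $c$, the errors in the final comparison cost at most a further $\epsilon Z^*/2$. □

## 8. Conclusion

We determined the algebraic complexity of exact assortment optimization on every tree without single-child nests, and showed that high-accuracy approximation avoids the cost of depth. For example, take the path of nests from Section 6 with $d=n$, $\eta_j=1/2$ and weights in $[1,2]$. Exact optimization requires $\Theta(n^2)$ operations, whereas relative error $n^{-c}$ requires only $O(n\log^9n)$ for any fixed $c$.

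The lower bound does not address randomization, bit complexity, or additional operations such as rounding and logarithms. The approximation result is asymptotic, and we have not tested it numerically. Reducing its logarithmic factors and removing its dependence on $U$ are natural next questions.

# Appendix

## A. Omitted Results in Section 6

**Proof of Lemma 6.1:** Restrict all maximizations to subsets of $N'$. We prove by induction from the leaves that each non-root node $j$ has a maximizer $S_j(u)$ that contains all other maximizers and shrinks as $u$ grows. The lemma is obtained in the induction step. At a leaf, take $S_j(u)=\{j\}$ if $j\in N'$ and $r_j\ge u$, and take the empty set otherwise.

At a nest $j$, let $G(t)=\sum_kF_k(t)$ and $T(t)=\bigcup_kS_k(t)$, where $k$ ranges over the children. The sets $T(t)$ are nested, and $T(t)$ is the largest maximizer for $G(t)$.

Suppose that $F_j(u)>0$, and let $S$ be a maximizer. Let $(X,XR)$ be its point before the power, and put $t=(u+R)/2>u$. Since $G(t)\ge X(R-t)>0$, the set $T(t)$ is non-empty. Let $(X',X'R')$ be its point before the power. Then

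$$F_j(u)=2\sqrt{X(R-t)(t-u)}\le2\sqrt{X'(R'-t)(t-u)}\le\sqrt{X'}\,(R'-u)\le F_j(u).$$

Equality holds throughout. The first inequality then shows that $S$ attains $G(t)$, so $S\subseteq T(t)$. The second shows that $R'-t=t-u$, so $R'=R$ and $X'=X$. Strict monotonicity of the weights gives $S=T(t)$. All maximizers thus belong to one nested family, as the lemma asserts.

If $F_j(u)=0$, the maximizers are the empty set and the sets with $R_j=u$. These are also the maximizers for $G(u)$, so the largest is $T(u)$.

In both cases, $S_j(u)$ exists and belongs to the family $\{T(t)\}$. For $u<u'$, adding the two optimality inequalities gives $V_j(S_j(u))\ge V_j(S_j(u'))$. The two sets are comparable, so $S_j(u)\supseteq S_j(u')$. □

**Proof of Lemma 6.3:** Let $w\in\mathbb R^\nu$ be the variables, and pad $c$ with zeros. Let $g$ be the sum of the squares of the equations, so that $g\ge0$ and $\deg g\le4$. For $\alpha,\beta>0$, the function

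$$f(w)=c\cdot w-g(w)/\beta-\alpha\sum_iw_i^6$$

attains its maximum $\mu(c,\alpha,\beta)$ at a critical point. At every critical point,

$$w_i^5=\frac{c_i-\partial_ig(w)/\beta}{6\alpha},\qquad i=1,\dots,\nu.$$

The right side has degree at most three in $w$, so substituting it lowers the total degree. Repeated substitution expresses any polynomial through the $5^\nu$ monomials whose exponents are all at most four.

Apply this to $f$ times each of these monomials. We obtain a matrix $A$ of order $5^\nu$, with entries in $K[c,\alpha^{\pm1},\beta^{-1}]$. At any critical point, the vector of monomials is an eigenvector of $A$ with eigenvalue $f(w)$. It is nonzero because it contains the monomial $1$. Thus $\det(zI-A)$, which is monic of degree $5^\nu$ in $z$, vanishes at $z=\mu$.

Let $\mu_1(c,\alpha)$ be the maximum of $c\cdot w-\alpha\sum_iw_i^6$ subject to $g=0$. We have $\mu\ge\mu_1$. As $\beta\downarrow0$, the maximizers of $f$ therefore stay bounded and their values of $g$ tend to zero, so $\mu\to\mu_1$. Let $p_1(c,\alpha,z)\ne0$ be the coefficient of the lowest power of $\beta$ in the determinant. Dividing by that power and taking the limit gives $p_1(c,\alpha,\mu_1)=0$.

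As $\alpha\downarrow0$, $\mu_1$ tends to $\sup_{x\in C}c\cdot x$. The same argument shows that the coefficient $p(c,z)\ne0$ of the lowest power of $\alpha$ in $p_1$ vanishes at this supremum whenever it is finite. □

## B. Omitted Results in Section 7

**Proof of Lemma 7.1:** A translation preserves $s_kX_k$ and the widths. Part (a) follows because $\omega_k=a_ka_{k+1}/(X_kX_{k+1})$.

For part (b), put $\lambda=\ln(X_k/X_{k-1})$, $\mu=\ln(X_{k+1}/X_k)$ and $R_i=W_i/X_i$. A power preserves each $R_i$ and multiplies $\lambda$ and $\mu$ by $\eta$, so it does not increase $\omega_k$. Since $\ell_k(X)/X$ equals $H_k/X$ plus a constant,

$$s_k=R_k-R_{k+1}-\theta\,(R_{k-1}-R_{k+1}),\qquad \theta=\frac{e^\mu-1}{e^{\lambda+\mu}-1},$$

and $\theta(R_{k-1}-R_{k+1})=g_k(1-e^{-\mu})$. Using primes for values after the power, we obtain

$$s_k-s_k'=(\theta'/\theta-1)\,g_k\,(1-e^{-\mu}). \tag{8}$$

Let $\kappa(x)=x/(1-e^{-x})$. Differentiating $\ln\theta$ along $(y\lambda,y\mu)$ gives

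$$\ln\frac{\theta'}\theta=\int_\eta^1\frac{\kappa(y\lambda+y\mu)-\kappa(y\mu)}{y}\,dy.$$

For $x>0$, the function $\kappa(x)-x/2=(x/2)\coth(x/2)$ is increasing, and $\kappa(x)-x=x/(e^x-1)$ is decreasing. Hence the derivative of $\kappa$ lies in $[1/2,1]$, and the integral lies between $(1-\eta)\lambda/2$ and $(1-\eta)\lambda$. By convexity of the exponential,

$$\tfrac12(1-\eta)(1-e^{-\lambda})\ \le\ \theta'/\theta-1\ \le\ (1-\eta)\,e^\lambda(1-e^{-\lambda}).$$

Substituting into (8) proves part (b). The last assertion of the lemma is immediate. □

**Proof of Lemma 7.2:** We represent the effect of long sequences of updates by piecewise polynomials. The constants in $M^{O(1)}$ below are absolute.

*Elementary steps.* For each heavy path, consider the list of points that would result if no point were ever deleted. Each surviving point records its rank in this list, and the search tree maintains these ranks by interval additions. The list changes by powers and insertions. Inserting $(a,b)$ at rank $p$ turns $P_0,P_1,\dots$ into

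$$P_0,\ \dots,\ P_p,\ P_p+(a,b),\ P_{p+1}+(a,b),\ \dots$$

The initial leaf is one insertion, and a merge inserts the light segments in order. Concavity gives $0\le b\le a$. On one path, the widths inserted sum to at most $nU$, and there are at most $2n$ steps. All paths together have $O(n\log n)$ steps.

After a step, each point is the image of a predecessor under the identity, a translation or a power. The rank of the predecessor is non-decreasing in the rank of the point. It follows that, for an interval $I$ of steps, the final ranks split into at most $|I|+1$ *runs*. Within a run, all points have the same shift in rank and have undergone the same composite map. For $X>0$, this map has the form

$$(X,W)\mapsto\big(\phi(X),\ \psi(X)W+\chi(X)\big).$$

Whenever a dyadic interval of steps is completed, we compute its runs from those of its two halves. There are $O(n\log^2n)$ runs in total, each found in $O(\log n)$ operations. The map of a run is obtained from one map of each half by

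$$\phi=\phi_2\circ\phi_1,\qquad\psi=(\psi_2\circ\phi_1)\,\psi_1,\qquad\chi=(\psi_2\circ\phi_1)\,\chi_1+\chi_2\circ\phi_1. \tag{9}$$

*Analytic bounds.* Translations and principal powers map the half-plane $\operatorname{Re}X>0$ into itself, so $\phi,\psi,\chi$ are analytic there. In this half-plane, $|X+a|\ge\max\{|X|,a\}$. Hence

$$\min\{1,|X|\}\le|\phi(X)|\le\max\{1,|X|\}+nU. \tag{10}$$

A power preserves $W/X$, and a translation increases its modulus by at most $b/a\le1$. Therefore

$$|\psi(X)W+\chi(X)|\le|\phi(X)|\,(|W/X|+2n). \tag{11}$$

Let $h^*=\lceil\log_22n\rceil$, and let $Y$ be the smallest power of two that is at least $2nU$. For $0\le h\le h^*$, put $Y_h=4^{h^*-h}Y$ and $D_h=[1/Y_h,Y_h]$. By (10) and (11) with $W=0,1$, the three functions are bounded by $M^{O(1)}$ on

$$\{\operatorname{Re}X>0,\ \ 1/(2Y_0)\le|X|\le2Y_0\}. \tag{12}$$

By Cauchy's estimate, their derivatives on $D_0$ are also bounded by $M^{O(1)}$. For $h\ge1$, (10) gives $\phi(D_h)\subseteq[1/Y_h,2Y_h]$. This interval lies inside $D_{h-1}$ with a margin of $M^{-O(1)}$.

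*Interpolation.* We use two facts about interpolation at $q+1$ Chebyshev points (Trefethen 2013, Theorems 8.2 and 15.2).

1. If a function is analytic and bounded by $B$ inside the Bernstein ellipse with parameter $2$, its interpolant has uniform error at most $4B\,2^{-q}$.
2. Errors of size $e$ in the data change the interpolant by at most $(1+\frac2\pi\ln(q+1))\,e$.

The barycentric formula evaluates the interpolant in $O(q)$ operations. We take $q$ to be a power of two, so the Chebyshev points can be computed with square roots.

Maps of single steps are evaluated directly. For a run of an interval of length $2^h$ with $h\ge1$, we store interpolants of $\phi,\psi,\chi$ on each of the $O(L)$ intervals $[2^i,2^{i+1}]$ in $D_h$. Their Bernstein ellipses lie in (12). We compute the data by (9), from the stored approximations of the two halves.

Let $e_h$ be the largest error of these approximations on $D_h$. Thus $e_0$ is the largest error in an inserted vector. As long as the errors are smaller than the margins above, the bounds on the functions and their derivatives give

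$$e_h\le M^{O(1)}(\log q)\,(e_{h-1}+2^{-q}). \tag{13}$$

*Queries.* Each nonzero point records the insertion at which its sequence of predecessors left the origin. A new point inherits this record from the point it copies, unless it copies the origin. To answer a query, split the steps after the recorded insertion into $O(\log n)$ completed dyadic intervals. Trace the rank backward to find the run in each interval. Then apply the stored maps forward, starting from the recorded inserted vector.

The true intermediate points belong to non-empty sets, so they have $X\in[1/U,nU]$ and $0\le W\le nU$. They lie inside every $D_h$ with margin. Each map amplifies errors by at most $M^{O(1)}$. Together with (13), this bounds the error of a query by

$$(M\log q)^{O(\log n)}(e_0+2^{-q}).$$

An inserted vector is either exact or the difference of two query answers for a light child. Heavy paths are nested at most $1+\log_2n$ deep, so all errors are at most

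$$(M\log q)^{O(\log^2n)}\,2^{-q}.$$

Choose $q=\Theta(L\log^2n)$ with a sufficiently large constant. Then this bound is below $M^{-c}$ and below all the margins, which justifies (13) inductively.

*Cost.* A run requires $O(Lq)$ evaluations of cost $O(q)$ each. The total overhead is $O(n\log^2n\cdot Lq^2)=O(nL^3\log^6n)$. A query costs $O(q\log n)=O(L\log^3n)$. □
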